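# Almost Universally Feasible Bidding in Uniform Price Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

A value-maximizing buyer with a per-round return-on-investment (RoI) constraint can protect herself in repeated uniform price auctions by submitting *universally feasible* bids, which meet the constraint whatever her competitors do. Golrezaei and Sahoo showed that this protection can cost half the value of the best $m$-uniform bid that is feasible in hindsight. We ask in how many auctions she must be willing to violate the constraint to recover the lost half.

Suppose that competing bids lie on a grid of $N$ prices and are disclosed after each of $T$ rounds, and that regret $R$ is tolerated. For every valuation curve, the answer is $(h+o(1))\ln N\ln(T/R)$. Here $h=\max\{0,\min\{m,L-m\}\}$, and $L$ is the number of distinct average values of the curve. Recovering a fraction $\delta$ of the lost half takes, in the worst case, a fraction $\delta$ of these violations, up to a factor polylogarithmic in $1/\delta$. Both the grid and the disclosure are essential. With real-valued competing bids, any constant improvement over one half can require $\Omega(T)$ violations. If the buyer sees only her allocation and the clearing price, she needs $T/R$ violations, up to logarithmic factors.

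## 1 Introduction

Uniform price auctions are used to sell government debt, emission permits and electricity. The $K$ highest bids each win one unit, and every winner pays the lowest accepted bid. Golrezaei and Sahoo (2024) study a buyer in these auctions who maximizes her acquired value, subject to an RoI constraint in every round. She submits an *$m$-uniform bid*, made of at most $m$ bid-quantity pairs.

**Universal Feasibility and Its Price.** A bid is universally feasible (UF) if it satisfies the constraint against all competing bids. Golrezaei and Sahoo characterize these bids and compare them with the best bid that is feasible only on the realized history. The worst-case ratio, called the price of universal feasibility, is exactly 2. They also point out the danger in pursuing the stronger benchmark: a bid that has been feasible so far may fail in the next round. Accordingly, the best known online guarantee for this buyer is half of the benchmark, less a sublinear term (Golrezaei and Sahoo, 2025).

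**A Budget of Exceptions.** A firm that insists on profitable auctions may still accept a few exceptions, provided that their number is capped in advance. We call a policy *$k$-almost UF* if it violates the constraint in at most $k$ rounds, with certainty and on every history. Universal feasibility is the case $k=0$. How large must $k$ be for the factor of 2 to disappear?

### 1.1 Our Contributions

**The Exact Number of Violations.** Let $L$ be the number of distinct entries of the buyer's average valuation vector, and let $h=\max\{0,\min\{m,L-m\}\}$. In Section 3, we show that the benchmark never needs more than $h$ overbidding pairs. In Section 4, we show that $h$ determines the answer, including its leading constant.

**Theorem 1.1** (Informal: Removing the Price of Universal Feasibility). *Suppose that competing bids lie on a grid of $N$ prices and are disclosed after each round. For every valuation curve, $(h+o(1))\ln N\ln(T/R)$ violations are necessary and sufficient for regret $R$ against the best feasible $m$-uniform bid.*

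For example, if $h\ge1$, $N=T$ and $R=T^{2/3}$, the answer is asymptotic to $\frac h3\ln^2T$.

**Recovering Part of the Loss.** One might hope that a modest improvement over one half comes much more cheaply. It does not.

**Theorem 1.2** (Informal: Partial Recovery). *To obtain a fraction $(1+\delta)/2$ of the benchmark, $(\delta+o(1))\,m\ln N\ln(T/R)$ violations suffice. For some valuation curves, this is tight up to a factor $O(\ln^2(2/\delta))$. With real-valued competing bids, the same curves require $\Omega(T)$ violations.*

The last statement shows that, in the continuous model, the factor of 2 applies to every online policy with $o(T)$ violations, whether or not its bids are UF.

**The Value of Disclosure.** Auctioneers often keep the submitted bids private. Section 5 shows that this raises the dependence on $T/R$ exponentially.

**Theorem 1.3** (Informal: Undisclosed Bids). *If $h\ge1$ and the buyer sees only her allocation and the clearing price, then regret $R$ requires $\Omega\big(\frac TR\cdot\frac{\ln N}{\ln(T/R)}\big)$ violations, and $O\big(\frac TR\ln N\big)$ suffice.*

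### 1.2 Key Technical Challenges

The main difficulty lies in the lower bounds. An overbid earns extra value until it fails, and a policy that is ahead of the benchmark can stop taking risks. Hence a hard instance cannot simply be repeated. We make each unit of extra value carry a fixed probability of violation, and we lower this probability slowly over phases of growing length.

A second difficulty is that prices are ordered, so a round that makes one price infeasible also makes all higher prices infeasible. A balanced binary search over the grid loses a constant factor. We instead assign grid prices to the typical outcomes of a heavily biased search. Different choices of the bias give all of our lower bounds.

### 1.3 Related Work

**Bidding under RoI Constraints.** The model, the benchmark and the factor of 2 are due to Golrezaei and Sahoo (2024). Our Lemmas 1 and 2 adapt their Lemmas 1, 8 and 9. The later version of their paper (Golrezaei and Sahoo, 2025) learns the best UF bid in polynomial time and obtains $1/2$-approximate regret against our benchmark. Work on autobidding, such as Aggarwal et al. (2025), constrains RoI in aggregate, so that slack in one round can offset a deficit in another.

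**Learning with Adversarial Constraints.** The closest general result is that of Sinha and Vaze (2025). For $n$ experts, at least one of which is always feasible, they obtain regret $O(\sqrt{T\ln n}+T^\beta)$ with cumulative violation $O(T^{1-\beta}\ln n\ln T)$. Applied to our problem, this gives roughly $T/R$ violations in expectation, even with disclosed bids. Balasundaram et al. (2026) go below $\sqrt T$ violation with $O(\sqrt T)$ regret in a convex setting. Our objective is discontinuous in the bid.

**Techniques.** Our first policy builds on Hedge (Freund and Schapire, 1997) and the usual potential for a varying learning rate (Cesa-Bianchi and Lugosi, 2006). Our second combines EXP3 (Auer et al., 2002) with weighted medians, a device from noisy search (Horstein, 1963). The adversary that hides a threshold through a sequence of comparisons goes back to Littlestone (1988).

## 2 Model

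### 2.1 Uniform Price Auctions and Bids

Each auction sells $K$ units. The buyer has marginal values $v_1\ge\dots\ge v_M>0$, where $M<K$. Let $W_Q=v_1+\dots+v_Q$ and $w_Q=W_Q/Q$, with $W_0=0$. After rescaling, her target RoI is $0$ and $W_M=1$.

Let $M_0=\max\{j:v_j=v_1\}$. The average value $w_Q$ is constant for $Q\le M_0$ and strictly decreasing afterwards. We call $M_0,\dots,M$ the *levels*, and we set
$$L=M-M_0+1,\qquad h=\max\{0,\min\{m,L-m\}\}.$$

**Bids.** We write bids with cumulative quantities. A bid $\mathbf b$ is a set of at most $m$ pairs $(b,Q)$ with $Q\in[M]$. Its demand at price $p$ is
$$D_{\mathbf b}(p)=\max\{Q:(b,Q)\in\mathbf b,\ b\ge p\},$$
where $\max\emptyset=0$. Deleting pairs that are dominated in both coordinates gives an ordinary bid with at most $m$ steps. A pair is *truthful* if $b=w_Q$, and it is an *overbid* if $b>w_Q$.

**Auction Format.** Let $\beta^{(1)}\le\dots\le\beta^{(K)}$ be the top $K$ competing bids. Ties favor the buyer, who wins
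$$x=\max\{j:D_{\mathbf b}(\beta^{(j)})\ge j\}$$
units. The clearing price is the $K$th highest bid overall. For $x\ge1$, it equals $\min\{\mathbf b[x],\beta^{(x+1)}\}$, where $\mathbf b[x]=\max\{b:(b,Q)\in\mathbf b,\ Q\ge x\}$. In particular, it is at least $\beta^{(x)}$.

The bid is *feasible* if $x=0$ or the price is at most $w_x$, and then it obtains $V(\mathbf b;\beta)=W_x$. Otherwise the round is a *violation*, and we set $V(\mathbf b;\beta)=0$. A bid made of truthful pairs is always feasible, since $\mathbf b[x]\le w_x$.

**Example 1.** Let $K=3$, $m=1$ and $\mathbf v=[0.6,0.4]$, so that $\mathbf w=[0.6,0.5]$. Consider two rounds with competing bids $[0.4,0.4,0.4]$ and $[0.53,1,1]$. The truthful pairs $(0.6,1)$ and $(0.5,2)$ obtain $1.2$ and $1$ in total. The overbid $(0.55,2)$ is feasible in both rounds and obtains $1.6$. However, it causes a violation against $[0.53,0.53,0.53]$.

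### 2.2 Almost Universally Feasible Policies

A history $\mathcal B=[\beta_1,\dots,\beta_T]$ is fixed in advance and is unknown to the buyer. Unless stated otherwise, competing bids lie on the grid $\mathcal G=\{1/N,2/N,\dots,1\}$. The buyer's own prices are unrestricted. The benchmark $V^{\mathrm{OPT}}_m(\mathcal B)$ is the largest total value of a fixed bid that is feasible in every round of $\mathcal B$.

A policy chooses each bid from past feedback, possibly at random. Under *full information*, it sees $\beta_t$ after round $t$. Under *bandit feedback*, it sees only its allocation and the clearing price.

**Definition 1.** A policy is *$k$-almost UF* if, on every history, it has at most $k$ violations with probability one. For $\delta\in(0,1]$, let $k^*_\delta$ be the least $k$ for which some $k$-almost UF full-information policy satisfies
$$\mathbb E\sum_{t=1}^TV(\mathbf b_t;\beta_t)\ \ge\ \frac{1+\delta}2\,V_m^{\mathrm{OPT}}(\mathcal B)-R\qquad\text{for every }\mathcal B.\tag{1}$$
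Let $k^{\mathrm{bandit}}$ be the corresponding number for $\delta=1$ under bandit feedback.

All of our lower bounds hold even if only the expected number of violations is capped.

## 3 Characterizing the Optimal Feasible Bid

The main result of this section limits the number of prices that the buyer has to learn.

**Theorem 3.1.** *For every history, $V_m^{\mathrm{OPT}}$ is attained by a bid consisting of truthful pairs and at most $h$ overbids, all with prices at most $w_1$.*

For homogeneous valuations we have $h=0$, which recovers Theorem 5.1 of Golrezaei and Sahoo (2024).

### 3.1 Proof of Theorem 3.1

We use two lemmas about a single auction, both proved in Appendix A.

**Lemma 1.** *(i) A bid wins the maximum of the numbers of units that its pairs win alone. (ii) If $\mathbf b$ is feasible and $D_{\mathbf b'}\le D_{\mathbf b}$ pointwise, then $\mathbf b'$ is feasible. (iii) If $\mathbf b$ is infeasible and wins $x$ units, then a highest-priced pair with $Q\ge x$ is infeasible alone. In particular, a bid is feasible if and only if all its pairs are.*

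For $b\le w_1$, define the level $a(b)=\max\{j:w_j\ge b\}$. An overbid $(b,Q)$ has $a(b)<Q$.

**Lemma 2.** *Suppose that an overbid $(b,Q)$ with $b\le w_1$ is feasible and wins $x$ units, and let $a=a(b)$. Then either $x=Q$ and $(w_Q,Q)$ wins $Q$ units, or $x\le a$ and $(w_a,a)$ wins at least $x$ units.*

Take an optimal bid. By Lemma 1, we may replace any pair by one that is feasible throughout the history and wins at least as many units in each round.

First, lower all prices above $w_1$ to $w_1$. This changes no allocation, since a feasible allocation $x\ge1$ has $\beta^{(x)}\le w_x\le w_1$. Next, replace each pair $(b,Q)$ with $b\le w_Q$ by the truthful pair of quantity $\max\{Q,M_0\}$. Now every pair is truthful or an overbid, and every quantity is a level.

Among optimal bids of this form, choose one with the fewest overbids, say $j$, and suppose that $j\ge1$. The bid has exactly $m$ pairs, none dominated by another. Otherwise, after deleting dominated pairs, we would have room to split an overbid into the two truthful pairs of Lemma 2. In particular, the $m$ quantities are distinct.

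Consider an overbid $(b,Q)$. No other pair $(b',Q')$ can have both $b'\ge b$ and $Q'\ge a(b)$. Indeed, such a pair would match every allocation $x\le a(b)$ of the overbid, so by Lemma 2 we could replace $(b,Q)$ by $(w_Q,Q)$.

This has two consequences. First, $a(b)$ is not the quantity of any pair, since that pair would have price at least $w_{a(b)}\ge b$. Second, two overbids cannot share the same level $a(\cdot)$, since the higher-priced one would be such a pair for the other. We have thus found $m+j$ distinct levels. Hence $j\le\min\{m,L-m\}$. ∎

## 4 Removing the Price of Universal Feasibility

In this section, the buyer has full information. Let
$$d=h\ln(N+1)+m\ln(M+1).$$
In asymptotic statements, $m$, $\delta$ and the valuation curve are fixed, and
$$T/R\to\infty,\qquad R\ge3\sqrt{dT},\qquad\ln\ln(T/R)=o(\ln N).\tag{2}$$
This covers $N=T^a$ and $R=T^b$ for all $a>0$ and $1/2<b<1$.

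**Theorem 4.1** (Exact Number of Violations). *For every $m$ and every valuation curve, under (2),*
$$k_1^*=(h+o(1))\ln N\,\ln(T/R).$$

**Theorem 4.2** (Partial Recovery). *Fix $m$ and $\delta\in(0,1]$.*

- *For every valuation curve, under (2), $k^*_\delta\le(\delta h+o(1))\ln N\ln(T/R)$.*
- *There is a valuation curve with $h=m$ for which, under (2),*
$$k^*_\delta\ge\Big(\frac{\delta m}{8\ln^2(44/\delta)}-o(1)\Big)\ln N\,\ln(T/R).$$
- *For the same curve, if competing bids may be arbitrary reals in $(0,1]$ and $R=o(T)$, then $k^*_\delta=\Omega(T)$.*

The lower bounds are proved in Appendix B. Both upper bounds follow from the next result.

**Proposition 4.3.** *If $3\sqrt{dT}\le R\le T$, then $k^*_\delta\le k:=\lceil(\delta d+2)\ln(3T/R)+4\delta d+1\rceil$.*

### 4.1 Proof of Proposition 4.3

**Constructing a Restricted Class of Bids.** Let $\mathcal C$ contain the bids in which at most $h$ pairs have prices in $\mathcal G\cap(0,w_1]$ and all remaining pairs are truthful. Then $|\mathcal C|\le(N+1)^h(M+1)^m=e^d$.

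Rounding a price down to the grid, or deleting a pair priced below $1/N$, changes no allocation and preserves feasibility. By Theorem 3.1, $\mathcal C$ therefore contains an optimal bid for every history.

For $\mathbf c\in\mathcal C$, we define two UF bids. The bid $\mathbf c^+$ replaces every pair $(b,Q)$ by $(w_Q,Q)$. The bid $\mathbf c^-$ consists of the pairs $(w_{a(b)},a(b))$, one for each overbid of $\mathbf c$. By Lemmas 1 and 2,
$$V(\mathbf c^+;\beta)+V(\mathbf c^-;\beta)\ge V(\mathbf c;\beta).\tag{3}$$

**The Policy.** Let $\mathcal S_t\subseteq\mathcal C$ contain the bids that are feasible in rounds $1,\dots,t$. Let $X_t(\mathbf c)$ be the value of $\mathbf c$ over these rounds. Set $\tau_1=R/(3d)\ge1$ and $\bar\tau=T/d$. In round $t$:

1. Draw $\mathbf c\in\mathcal S_{t-1}$ with probability $\rho_t(\mathbf c)\propto\exp(X_{t-1}(\mathbf c)/\tau_t)$.
2. With probability $\delta$, submit $\mathbf c$. Otherwise, submit $\mathbf c^+$ or $\mathbf c^-$ with equal probability.
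3. After a violation, set $\tau_{t+1}=\min\{\bar\tau,(1+\frac1{\delta d})\tau_t\}$. Otherwise, keep $\tau_{t+1}=\tau_t$.

After its $k$th violation, the policy submits only UF bids, so it is $k$-almost UF. We first analyze it without this stopping rule.

**Value Obtained.** Let $\kappa_t$ be the $\rho_t$-probability that $\mathbf c$ is infeasible in round $t$, and let $\bar V_t=\sum_{\mathbf c}\rho_t(\mathbf c)V(\mathbf c;\beta_t)$. Given the past, a violation has probability $\delta\kappa_t$. By (3), the policy's expected value in the round is at least $\frac{1+\delta}2\bar V_t$. Define
$$Z_t(\tau)=\sum_{\mathbf c\in\mathcal S_t}e^{X_t(\mathbf c)/\tau},\qquad F_t(\tau)=\tau\ln Z_t(\tau).$$
Infeasible bids have value $0$, and $e^z\le1+z+z^2$ on $[0,1]$. Therefore
$$\frac{Z_t(\tau_t)}{Z_{t-1}(\tau_t)}\le1-\kappa_t+\frac{\bar V_t}{\tau_t}+\frac1{\tau_t^2},$$
which gives
$$F_t(\tau_t)-F_{t-1}(\tau_t)\le\bar V_t-\tau_t\kappa_t+1/\tau_1.$$

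The derivative $F_t'(\tau)$ is the entropy of a distribution on $\mathcal S_t$, so it is at most $d$. Hence $F_t(\tau_{t+1})-F_t(\tau_t)\le d(\tau_{t+1}-\tau_t)$. The conditional expectation of the right side is at most $d\cdot\delta\kappa_t\cdot\tau_t/(\delta d)=\tau_t\kappa_t$, which cancels the negative term above. Summing over rounds,
$$V_m^{\mathrm{OPT}}\le\mathbb EF_T(\tau_{T+1})\le d\tau_1+\frac T{\tau_1}+\mathbb E\sum_t\bar V_t\le\frac{2R}3+\mathbb E\sum_t\bar V_t.$$
So without the stopping rule, (1) holds with $2R/3$ in place of $R$.

**Number of Violations.** Since $\ln(1+1/z)\ge1/(z+1)$, at most $(\delta d+1)\ln(3T/R)+1$ violations occur while $\tau_t<\bar\tau$. Let $Y$ count the later ones.

Suppose that $\tau_t=\bar\tau$ first holds in round $t_0$. Then $Z_{t_0-1}(\bar\tau)\le e^{d+(t_0-1)/\bar\tau}$. From then on, round $t$ multiplies this quantity by at most $(1-\kappa_t)e^{1/\bar\tau}$. As $Z_T(\bar\tau)\ge1$, every sample path satisfies
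$$\sum_{t\ge t_0}\kappa_t\le d+T/\bar\tau=2d.$$
Let $Y_t$ be the part of $Y$ counted by round $t$. The process $\exp\big(Y_t-(e-1)\delta\sum_{t_0\le s\le t}\kappa_s\big)$ is a supermartingale, so $\mathbb Ee^Y\le e^{4\delta d}$.

Reaching $k$ violations requires $Y\ge4\delta d+\ln(3T/R)$. By Markov's inequality, this has probability at most $R/(3T)$. The stopping rule therefore costs at most $R/3$ in expected value. ∎

## 5 Bidding When Competing Bids Are Not Disclosed

The policy of Section 4 discards a bid as soon as it becomes infeasible, even if it was not submitted. Under bandit feedback, the buyer must pay for this information, either in value or in violations.

**Theorem 5.1.** *Fix $m$ and a valuation curve with $h\ge1$. There are constants $c,C>0$, depending only on these, such that if $C\sqrt{T\ln N}\le R\le T/C$ and $N\ge T/R$, then*
$$c\,\frac TR\cdot\frac{\ln N}{\ln(T/R)}\ \le\ k^{\mathrm{bandit}}\ \le\ 11\,mM\,\frac TR\ln(N+1).$$
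*The lower bound holds even if, after each round, the buyer is also told the value that every UF bid would have obtained.*

### 5.1 Proof of Theorem 5.1

We prove the upper bound here. The lower bound is in Appendix B.4.

**Searching for Prices.** Let $\Theta=\mathcal G\cup\{0\}$. For each $Q\in[M]$, let $\theta^*_Q$ be the largest $\theta\in\Theta$ such that $(\theta,Q)$ is feasible in every round. It exists because a pair with price $0$ wins nothing.

For each $Q$, we keep weights on $\Theta$, initially all equal to $1$. Let $b_t(Q)$ be a weighted median: each of the sets $\{\theta\le b_t(Q)\}$ and $\{\theta\ge b_t(Q)\}$ has at least half of the weight.

In round $t$, the policy selects a set $S_t$ of at most $m$ quantities and submits $\{(b_t(Q),Q):Q\in S_t\}$. After a violation, Lemma 1(iii) identifies an infeasible pair from the allocation. We *blame* its quantity $Q$ and set the weights of all $\theta\ge b_t(Q)$ to zero for that quantity. At the end of every round, for every $Q$, we multiply the weights of all $\theta>b_t(Q)$ by $1+\eta$.

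**Lemma 3.** *Let $0<\eta\le1$. Each $Q$ is blamed at most $(\ln(N+1)+\eta T/2)/\ln2$ times. Moreover, $b_t(Q)<\theta^*_Q$ in at most $4\ln(N+1)/\eta$ rounds.*

The proof is in Appendix A. Take $\eta=12m\ln(N+1)/R$, which is at most $1$ for large $C$. By Lemma 3, there are at most $k=11mM(T/R)\ln(N+1)$ violations on every sample path.

**Choosing Quantities.** We choose $S_t$ by EXP3 over the $n\le(M+1)^m$ possible sets. The reward of a set is $W_x$, where $x$ is the allocation of its current bid, feasible or not. For rewards in $[0,1]$, the expected total reward of EXP3 is within $\sqrt{2Tn\ln n}$ of that of any fixed arm, even if rewards depend on past play (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1).

Take an optimal bid, round its prices down to $\Theta$, and let $S^*$ be its set of quantities. By Lemma 1, its price for $Q$ is at most $\theta^*_Q$. So arm $S^*$ earns at least as much as this bid in all but $4m\ln(N+1)/\eta=R/3$ rounds. Finally, the policy's value differs from its reward only in violations. Its regret is thus at most
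$$R/3+\sqrt{2Tn\ln n}+k,$$
which is at most $R$ for large $C$. ∎

## 6 Conclusion and Open Problems

Whether the price of universal feasibility can be avoided depends on two choices of the auctioneer: the bid increment and the disclosure of bids. With a price grid and disclosed bids, $(h+o(1))\ln N\ln(T/R)$ exceptions remove it. Without disclosure, roughly $T/R$ are needed. Without a grid, linearly many can be needed.

Two gaps remain: the factor $\ln^2(44/\delta)$ in Theorem 4.2 and the factor $\ln(T/R)$ in Theorem 5.1. Our lower bounds also keep $m$ and $M$ fixed, and the answer may change when they grow with $T$. Finally, one could cap the total monetary shortfall instead of the number of violations.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Part (i) holds because $D_{\mathbf b}$ is the maximum of the demands of its pairs.

For (ii), lowering the demand weakly lowers both the allocation and the $K$th highest bid. So if $\mathbf b'$ wins $x'\ge1$ units and $\mathbf b$ wins $x$, the price under $\mathbf b'$ is at most $w_x\le w_{x'}$.

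For (iii), the pair has price $\mathbf b[x]\ge\beta^{(x)}$ and quantity at least $x$, so it wins at least $x$ units. By (i), it wins exactly $x$. Its clearing price is therefore the same as under $\mathbf b$. ∎

### A.2 Proof of Lemma 2

The case $x=0$ is trivial. If $x=Q$, feasibility gives $\beta^{(Q)}\le w_Q$, so $(w_Q,Q)$ wins $Q$ units.

If $1\le x<Q$, then $\beta^{(x+1)}>b$, so the clearing price is $b$. Feasibility gives $b\le w_x$, that is, $x\le a$. As $\beta^{(x)}\le b\le w_a$, the pair $(w_a,a)$ wins at least $x$ units. ∎

### A.3 Proof of Lemma 3

If $Q$ is blamed, then $b_t(Q)>\theta_Q^*$ by Lemma 1(ii). Hence weights at or below $\theta^*_Q$ never decrease, and the total weight is always at least $1$. It starts at $N+1$, grows by a factor of at most $1+\eta/2$ per round, and is at least halved by each blame. This proves the first claim.

For the second claim, let $Z$ be the weight of $\{\theta\le\theta^*_Q\}$. If $b_t(Q)\ge\theta^*_Q$, no weight in this set changes. If $b_t(Q)<\theta^*_Q$, the weight of $\theta^*_Q$ grows by a factor $1+\eta$. In the same round, $Z$ grows by a factor of at most $1+\eta/2$, because the weight above the median is at most the weight at or below it.

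After $u$ rounds of the latter kind, we therefore have $\big(\frac{1+\eta}{1+\eta/2}\big)^u\le N+1$. Since $\ln\frac{1+\eta}{1+\eta/2}\ge\eta/4$, the claim follows. ∎

## B Lower Bounds

### B.1 Construction of the Bid History

Assume that $h\ge1$, so that $w_1<1$. Fix $g\in[h]$. Choose levels $Q_1<\dots<Q_m$ and $a_1,\dots,a_g$ with $Q_{i-1}<a_i<Q_i$, where $Q_0=0$. This is possible because $m+g\le L$.

For a level $Q$, define the *window* $I_Q=\mathcal G\cap(w_{Q+1},w_Q]$, with $w_{M+1}=0$. Each window contains $\Omega(N)$ prices.

**Rounds.** Fix $c_i\in I_{Q_i}$ for $i\in[m]$. Given current prices $p_i\in I_{a_i}$ for $i\in[g]$, we use four kinds of rounds. In the table, $D$ is the buyer's demand at the price of the round.

| Round | Competing bids | Buyer's value |
|---|---|---|
| Anchor $i\in[m]$ | all equal $c_i$ | $W_D$ if $D\le Q_i$, otherwise a violation |
| Prize $i\in[g]$ | $a_i$ equal $p_i$, the rest equal $1$ | at most $W_{\min\{D,a_i\}}$ |
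| Trap $i\in[g]$ | all equal $p_i$ | $W_D$ if $D\le a_i$, otherwise a violation |
| Null | all equal $1$ | $0$ |

The *baseline* is the UF bid $\{(w_{Q_i},Q_i):i\in[m]\}$. It obtains $W_{Q_i}$ in anchor $i$, and $W_{Q_{i-1}}$ in prize $i$ and in trap $i$. The *gain* of a bid is its value minus that of the baseline. Let $\Delta_i=W_{a_i}-W_{Q_{i-1}}$.

A bid is *exposed at $i$* if $D_{\mathbf b}(p_i)>a_i$. Let $\xi(\mathbf b)$ be the number of such $i$. If each trap has probability $\lambda$, the bid causes a violation with probability at least $\lambda\xi(\mathbf b)$.

**Phases.** A *phase* consists of $n$ *trials* of equal length. For each $i\in[g]$, it produces a string $\omega^i\in\{0,1\}^n$, where $\omega^i_r=1$ is allowed only if trial $r$ contains no trap $i$.

The prices are determined by a set $\Omega\subseteq\{0,1\}^n$. For each phase, reserve $|\Omega|+1$ consecutive prices of $I_{a_i}$, with later phases receiving lower prices. For a string $\omega$, let $\theta_i(\omega)$ be the reserved price whose rank from below is
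$$1+|\{\omega'\in\Omega:\omega'\text{ lexicographically precedes }\omega\}|.$$
During trial $r$, we set $p_i=\theta_i(\omega^i_1\cdots\omega^i_{r-1}10\cdots0)$. This price depends only on earlier trials, and the history does not depend on the policy.

**Lemma 4.** *Consider a history made of phases followed by null rounds, and let $\omega^1,\dots,\omega^g$ be the strings of its last phase. Some bid is feasible and has nonnegative gain in every round, and has the following property. Whenever $\omega^i\in\Omega$ and $\omega^i_r=1$, it obtains $W_{a_i}$ in each prize $i$ of trial $r$ of the last phase.*

*Proof.* For each $i$ with $\omega^i\in\Omega$, raise the baseline pair $(w_{Q_i},Q_i)$ to $(\theta,Q_i)$, where $\theta=\theta_i(\omega^i)$. If $\omega^i_r=1$, the string that defines $p_i$ in trial $r$ is lexicographically at most $\omega^i$, so $p_i\le\theta$. If $\omega^i_r=0$, that string strictly follows $\omega^i\in\Omega$, so $p_i>\theta$. Earlier phases also have $p_i>\theta$. Thus every trap $i$ is priced above $\theta$.

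The raised pair therefore wins units in only two situations. In a prize $i$ with $p_i\le\theta$, it wins $a_i$ units at price $\theta\le w_{a_i}$. In an anchor $j\ge i$, or a prize or trap $j>i$, more than $Q_i$ competing bids equal a price that is at most $w_{Q_i}$, and it wins $Q_i$ units at that price. Both outcomes are feasible, and Lemma 1 completes the proof. ∎

Write $|\omega|$ for the number of ones in $\omega$, and let $\Gamma=\mathbb E[\,|\omega^i|\,\mathbf 1\{\omega^i\in\Omega\}]$. We use the standard fact that at most $(en/y)^y$ strings have at most $y$ ones, for $0<y\le n$.

**Gain of an Arbitrary Bid.** Call a bid *regular* if $D_{\mathbf b}(c_i)=Q_i$ for all $i\in[m]$.

**Lemma 5.** *Let $0<\mu\le v_M/(6m^2)$. Draw a round in which each anchor has probability $1/(2m)$, prize $i$ and trap $i$ each have probability at most $\mu/\Delta_i$, and the remaining probability goes to a null round. The expected gain of $\mathbf b$ is at most $\mu\xi(\mathbf b)$ if $\mathbf b$ is regular, and at most $-\mu$ otherwise.*

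*Proof.* The probabilities sum to at most $1$, since $\Delta_i\ge v_M$. No bid has positive gain in an anchor.

A regular bid has exactly the quantities $Q_1,\dots,Q_m$. If it is not exposed at $i$, then $D_{\mathbf b}(p_i)\le Q_{i-1}$, so it has no positive gain in prize $i$ or trap $i$. If it is exposed at $i$, it gains at most $\Delta_i$ in prize $i$ and at most $0$ in trap $i$.

An irregular bid loses at least $v_M$ in some anchor. Its expected gain is therefore at most $2g\mu-v_M/(2m)\le-\mu$. ∎

### B.2 Tight Lower Bound for Theorem 4.1

There is nothing to prove if $h=0$. Otherwise, take $g=h$, and fix $\varepsilon,\sigma\in(0,1/4)$. All statements below hold sufficiently far along the limit (2), which implies $N\to\infty$ and $R/\ln N\to\infty$. The parameters are as follows.

- Let $n=\big\lfloor\frac{(1-2\varepsilon)\ln N}{\sigma\ln(e/\sigma)}\big\rfloor$ and $\Omega=\{\omega:|\omega|\le(1+\varepsilon)\sigma n\}$. Then $|\Omega|\le N^{1-\varepsilon}$.
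- There are $J=\lfloor\varepsilon^{-1}\ln(\varepsilon T/(4R))\rfloor$ phases. Since $J=N^{o(1)}$, the windows contain enough prices.
- Trials in phase $j$ have length $\ell_j$, where $\ell_1=\lceil R/n\rceil$ and $\ell_{j+1}=\lceil(1+\varepsilon)\ell_j\rceil\le e^\varepsilon\ell_j$. The total length is at most $(2/\varepsilon)n\ell_J\le T$.
- Round types are independent and follow Lemma 5, with $\mu=v_M/(6m^2)$. Prize $i$ has probability $\mu/\Delta_i$. Each trap has probability $\lambda_j$, where $(1-\lambda_j)^{\ell_j}=\sigma$.

Since $\ell_1\to\infty$, we have $(1-\varepsilon)\ln(1/\sigma)/\ell_j\le\lambda_j\le\mu$. Set $\omega^i_r=1$ exactly when trial $r$ contains no trap $i$. For each $i$, these bits are independent with mean $\sigma$. So $\Gamma\ge(1-\varepsilon)\sigma n$ by the law of large numbers.

Fix a $k$-almost UF policy satisfying (1) with $\delta=1$. Let $\mathcal B_j$ consist of the first $j$ phases followed by null rounds. Let $k_j$ be the expected number of violations in phase $j$. It is the same under $\mathcal B_j,\dots,\mathcal B_J$, so $\sum_jk_j\le k$.

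By Lemma 5, the policy's expected gain in phase $j$ is at most $\mu k_j/\lambda_j$. Conditioning on the absence of trap $i$ only raises the probability of prize $i$. So by Lemma 4, the benchmark's expected gain on $\mathcal B_j$ is at least $h\mu\Gamma\ell_j$. Averaging (1) over $\mathcal B_j$ gives
$$S_j:=\sum_{u\le j}k_u\ell_u\ \ge\ H\ell_j-\frac{R\ln(1/\sigma)}\mu,\qquad\text{where }H=(1-\varepsilon)^2h\sigma n\ln(1/\sigma).$$
Summation by parts now yields
$$k\ \ge\ \sum_{j<J}S_j\Big(\frac1{\ell_j}-\frac1{\ell_{j+1}}\Big)\ \ge\ H(J-1)\frac\varepsilon{1+\varepsilon}-\frac{R\ln(1/\sigma)}{\mu\ell_1}.$$
The last term is $O(n)=O(\ln N)$. Therefore
$$\liminf\frac{k^*_1}{\ln N\ln(T/R)}\ \ge\ h\cdot\frac{(1-\varepsilon)^2(1-2\varepsilon)}{1+\varepsilon}\cdot\frac{\ln(1/\sigma)}{\ln(e/\sigma)}.$$
Letting $\varepsilon$ and $\sigma$ tend to $0$ completes the proof. ∎

### B.3 Lower Bounds for Theorem 4.2

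Let $s=\delta/16$, $A=\lceil1/s\rceil+1$ and $M=A^{2m}-1$. Take $\mathbf v=[2,1,\dots,1]/(M+1)$, so that $L=M$ and $h=m$. Set $g=m$, $a_i=A^{2i-1}-1$ and $Q_i=A^{2i}-1$. The values $W_{a_1},W_{Q_1},W_{a_2},\dots$ then form a geometric sequence with ratio $A$.

Let $\mu=W_{a_1}/4$. In each round, independently, anchor $i$ has probability $\mu/W_{Q_i}$, prize $i$ has probability $\mu/W_{a_i}$, and each trap has probability $\lambda\le s\mu$. The remaining probability goes to a null round. Set $\omega^i_r=1$ exactly when trial $r$ contains no trap $i$.

We claim that every bid satisfies
$$\mathbb E\,V(\mathbf b;\beta)\le(1+2s)m\mu+\mu\xi(\mathbf b).\tag{4}$$
Traps contribute at most $m\lambda\le sm\mu$. Prizes at which the bid is exposed contribute at most $\mu\xi(\mathbf b)$. In any other round with positive value, the demand is a quantity $Q$ of the bid, and the level of the round is at least $Q$. Each of the at most $m$ quantities thus contributes at most $\mu(1+A^{-1}+A^{-2}+\cdots)\le(1+s)\mu$. This proves (4).

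**Bids on the Grid.** We choose the remaining parameters.

- Let $n=\lfloor\ln N/(4s\ln(e/s))\rfloor$, and let $\Omega$ contain the strings with at most $2sn$ zeros. Then $|\Omega|\le\sqrt N$.
- Let $\ell_1=\lceil R/(sm\mu n)\rceil$ and $\ell_{j+1}=A\ell_j$. As $n\ell_1=O(R)$, we can fit $J=\ln(T/R)/\ln A-O(1)$ phases into $T$ rounds and into the windows.
- Define $\lambda_j$ by $(1-\lambda_j)^{\ell_j}=1-s$. Eventually $s/\ell_j\le\lambda_j\le s\mu$ and $\Gamma\ge(1-2s)n$.

Let $U_j=m\mu n\ell_j$, so that $R\le sU_j$ and $\sum_{u<j}U_u\le sU_j$. Define $\mathcal B_j$ and $k_j$ as in Appendix B.2.

By Lemma 4, the expected benchmark on $\mathcal B_j$ is at least $(2-2s)U_j$. By (4), the policy obtains in expectation at most $3sU_j$ before phase $j$, and at most $(1+2s)U_j+\mu k_j\ell_j/s$ during it. Hence (1) gives
$$(1+5s)U_j+\frac{\mu k_j\ell_j}s\ \ge\ (1+\delta)(1-s)U_j-sU_j\ \ge\ (1+\delta-3s)U_j.$$
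Thus $k_j\ge(\delta-8s)smn=\delta smn/2$ for every $j$. Summing over phases and using $A\le e/s\le44/\delta$ proves the stated bound.

**Real-Valued Bids.** The windows are now intervals, so we may take $\Omega=\{0,1\}^n$. Use one phase of $n=T$ trials, each one round long, with $\lambda=s\mu$. A trial that contains a prize contains no trap, so the expected benchmark is at least $2m\mu T$.

By (4), a $k$-almost UF policy obtains at most $(1+2s)m\mu T+k/s$ in expectation. Hence (1) gives
$$k\ge s\big((\delta-2s)m\mu T-R\big)=\Omega(T).\qquad∎$$

### B.4 Lower Bound for Theorem 5.1

Take $g=1$ and one phase, followed by null rounds. Anchors have the probabilities of Lemma 5. Set
$$\mu=\min\Big\{\frac{v_M}{6m^2},\,w_{a_1}-w_{a_1+1}\Big\},\qquad\pi=\frac\mu{\Delta_1},\qquad\sigma=\frac{8R}{\mu T},$$
$$y=\Big\lfloor\frac{\ln N}{\ln(T/R)}\Big\rfloor\ge1,\qquad n=\Big\lfloor\frac y{2\sigma}\Big\rfloor,\qquad\ell=\Big\lfloor\frac Tn\Big\rfloor,\qquad\lambda=\frac\pi{4\sigma\ell}.$$
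For large $C$, we have $\sigma\le1/4$ and $n\le(T/R)\ln N\le T$. Hence $\ell\ge T/(2n)$, which gives $\mu\sigma n\ell\ge4R$ and $\lambda\le\pi$.

Let $\Omega=\{\omega:|\omega|\le y\}$. Then $|\Omega|\le(e/(2\sigma))^y\le\mu N/5$, so the window $I_{a_1}$ contains enough prices.

Each trial has $\ell$ rounds and is independently *clean* with probability $\sigma$. We set $\omega_r=1$ exactly for the clean trials. Each round is first drawn as a prize with probability $\pi$, and each prize is then *marked* with probability $\lambda/\pi$. Marks have no effect in a clean trial. In any other trial, marked prizes become traps.

**The Benchmark.** By Markov's inequality,
$$\Gamma=\sigma n\Pr[\mathrm{Bin}(n-1,\sigma)<y]\ge\sigma n/2.$$
By Lemma 4, the benchmark's expected gain is at least $\mu\sigma n\ell/2$. A policy with regret at most $R$ must therefore have expected gain at least $\mu\sigma n\ell/4$.

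**The Policy.** Call a round *active* if the submitted bid is irregular or exposed. In an inactive round, the demand at $p_1$ is zero. Against both a prize and a trap, the buyer then wins nothing and sees the price $p_1$. Moreover, a UF bid has $D(p_1)\le a_1$ and obtains $W_{D(p_1)}$ against both. So inactive rounds do not distinguish prizes from traps, even with the extra feedback allowed in the theorem.

Fix a trial, and condition on everything before it and on the policy's random seed. Run the trial twice with the same draws and marks, once as clean and once as not clean. Let $P$ and $G$ be the numbers of active prizes and of active rounds in the clean run, so that $\mathbb EP=\pi\,\mathbb EG$. In the other run, let $X$ count the rounds with a regular exposed bid, and let $Y$ count those with an irregular bid.

The two runs submit the same bids up to and including the first active marked round. If such a round exists, the second run has an active trap. The expected number of its active traps is $\lambda\,\mathbb E[X+Y]$. Since the clean run does not depend on the marks,
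$$\lambda\,\mathbb E[X+Y]\ \ge\ \mathbb E\big[1-(1-\lambda/\pi)^P\big]\ \ge\ \mathbb E\big[1-e^{-\lambda P/\pi}\big]\ \ge\ \frac{\mathbb EP}{2\ell}=\frac{\pi\,\mathbb EG}{2\ell}.$$
The third inequality uses concavity, $P\le\ell$ and $\lambda\ell/\pi\ge1$. Substituting the value of $\lambda$ gives
$$\sigma\,\mathbb EG\le\tfrac12\mathbb E[X+Y]\le(1-\sigma)\,\mathbb E[X+Y].$$
By Lemma 5, the expected gain in the trial is at most
$$\sigma\mu\,\mathbb EG+(1-\sigma)\mu\,\mathbb E[X-Y]\ \le\ 2\mu(1-\sigma)\,\mathbb EX.$$

The expected number of violations in the trial is at least $(1-\sigma)\lambda\,\mathbb EX$. Summing over trials, a $k$-almost UF policy has expected gain at most $2\mu k/\lambda=8\mu\sigma\ell k/\pi$. Comparing this with the required gain $\mu\sigma n\ell/4$, we obtain
$$k\ \ge\ \frac{\pi n}{32}=\Omega\Big(\frac TR\cdot\frac{\ln N}{\ln(T/R)}\Big).\qquad∎$$
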